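# How Many Selfish Storage Users Can a Tariff Tolerate? Sharp Asymptotic Thresholds for a Unique Equilibrium

Claude

*Autonomous unpublished manuscript*

***Abstract*—In day-ahead demand-side management, users with batteries and generators react to a price that grows with the aggregate load. We ask how many such users a tariff can accept before the equilibrium loads may cease to be unique. The tariff is smooth, positive, increasing and convex, and has the same shape in every time-slot. The aggregate load stays in a fixed interval, each user buys or sells at most $\zeta$ per slot, and batteries leak at arbitrary rates. When every generator has a linear cost or no production quota, exactly three cases occur. Affine and exponential tariffs tolerate any number of small users. Shifted power laws of degree above one tolerate order $\zeta^{-4}$ users, and all other tariffs order $\zeta^{-2}$. We find both leading constants as $\zeta\to0$, in the worst case over user data and horizons. If quotas may be combined with nonlinear production costs, the known monotonicity bound is instead asymptotically exact for every non-affine tariff.**

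***Index Terms*—Demand-side management, energy storage, game theory, smart grid, uniqueness of Nash equilibrium, variational inequality.**

## I. Introduction

A day-ahead pricing mechanism should tell the supply-side what load to expect. When the users are selfish, this calls for a game with a single equilibrium load.

Atzeni, Ordóñez, Scutari, Palomar, and Fonollosa [1] formulated such a game for users with leaky batteries and dispatchable generators under a general convex tariff. Their algorithm relies on a monotonicity condition, which they interpret as a cap on the number of active users [1, Remark 2.2]. For users of size $\zeta$, the cap is of order $\zeta^{-1}$. It equals 120 in their experiments, where nothing goes wrong when it is exceeded. This suggests a question: *does a tariff have a true capacity for active users, and how does this capacity depend on its shape?*

Two lines of work bear on the question. The first uses monotonicity. A condition of Jacquot, Beaude, Gaubert, and Oudjane [2, Prop. 1] yields a bound of order $\zeta^{-2}$, the best we know for this model. Harks [3] recently showed that, for arbitrary convex strategy sets and cost classes closed under positive affine maps, guaranteed uniqueness is equivalent to strict monotonicity.

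The second line uses the structure of the strategy sets. Uniqueness holds for any number of players on parallel links [4] and on polymatroid bases [5], [6]. These arguments need a unit removed from one resource to reappear on another, which fails when batteries leak at different rates. For competing stores, uniqueness is known under linear prices [7], [8], and Cruise, Flatley, and Zachary [7] leave the general case open.

In this paper, we determine the capacity asymptotically for every smooth, positive, increasing and convex tariff shape, allowing users to sell as well as buy. If each generator has a linear cost or no quota, uniqueness can survive far beyond the monotonicity bound. For the quadratic tariff and parameters of [1], it holds up to $4.8\times10^{10}$ users, against $1.6\times10^5$ from [2]. Yet every tariff that is neither affine nor exponential eventually fails. These families have appeared in other roles: affine and exponential costs characterize the existence of pure equilibria in weighted congestion games [9], and monomial prices give asymptotic efficiency in charging games [10].

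Section II gives the model and Section III the main results. Section IV presents the two tools behind them. Section V evaluates the bounds, and Section VI concludes. The proofs are in the appendices.

## II. Smart Grid Model

### A. Demand-Side Model

We use the model of [1], with $H$ time-slots and $N$ active users. User $n$ has a given consumption $e_n(h)$, and chooses a production $g_n(h)$ and a storage input $s_n(h)$. The resulting load and charge level are

$$l_n(h)=e_n(h)-g_n(h)+s_n(h),\qquad q_n(h)=\alpha_nq_n(h-1)+s_n(h). \tag{1}$$

Here $q_n(0)$ is given and $\alpha_n\in(0,1]$ is the leakage rate, so that $\alpha_n=1$ means no loss. The constraints, assumed feasible, are as follows.

(i) *Storage:* $0\le q_n(h)\le c_n$, $s_n(h)\le s_n^{(\max)}$, and $q_n(H)$ is within a prescribed distance of $q_n(0)$.

(ii) *Production:* $0\le g_n(h)\le g_n^{(\max)}$. There may also be a *quota*, which confines $\sum_hg_n(h)$ to a prescribed closed interval.

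(iii) *Grid link:* $-l_n^{(\min)}\le l_n(h)\le l_n^{(\max)}$, with both capacities in $[0,\zeta]$.

Either device may be absent. The production cost $W_n$ is convex and continuously differentiable. We often assume:

**(Q)** Every generator has a linear cost or has no quota.

The aggregate load is $L(h)=L^{(\mathcal P)}(h)+\sum_nl_n(h)$, where $L^{(\mathcal P)}$ is the load of the passive users. As in [1], consumptions are net of renewable production and may be negative. Also as in [1], feasible aggregate loads lie in a fixed interval $I=[L^{(\min)},L^{(\max)}]$, with $0<L^{(\min)}<L^{(\max)}$.

### B. Pricing Model

A *tariff* is a twice continuously differentiable function $C$ on $I$ with $C>0$, $C'>0$ and $C''\ge0$. The price in slot $h$ is $K_hC(L(h))$, with arbitrary $K_h>0$. User $n$ minimizes the expense

$$f_n=\sum_h\Big(K_hC\big(L(h)\big)\,l_n(h)+W_n\big(g_n(h)\big)\Big),$$

and faces the *marginal price*

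$$\lambda_n(h)\triangleq K_h\Big(C\big(L(h)\big)+l_n(h)\,C'\big(L(h)\big)\Big).$$

Let $\kappa\triangleq\max_IC''/C'$. We assume $\kappa\zeta<1$. Each $f_n$ is then convex in the user's own strategy, and a Nash equilibrium exists [1, Th. 1].

*Definition 1:* A game is *determinate* if all its Nash equilibria have the same loads $l_n(h)$. The *tolerance* $N^\star(\zeta)$ of $C$ is the supremum of the integers $N$ such that every game satisfying (Q) with at most $N$ active users is determinate. All data other than $C$, $I$ and $\zeta$ are arbitrary, including $H$. We write $N^\circ(\zeta)$ for the same quantity without (Q).

## III. Tolerance of a Tariff

### A. Classification

For $p>0$, consider the root $U_p\triangleq C^{1/p}$ of the tariff, and define

$$\kappa_p\triangleq\max_I\frac{|U_p''|}{U_p'},\qquad \Gamma\triangleq\inf_{p>0}\frac{p\,\kappa_p^2}{4}. \tag{2}$$

The symbol $\sim$ means that the ratio of the two sides tends to one as $\zeta\to0$.

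**Theorem 1:** Every tariff falls into exactly one of the following cases.

(a) $C$ is affine or proportional to $e^{\kappa x}$. Then $N^\star(\zeta)=\infty$ whenever $\kappa\zeta<1$.

(b) $C$ is proportional to $(x+d)^a$, with $a>1$ and $L^{(\min)}+d>0$. Then

$$N^\star(\zeta)\sim\frac{64}{a(a-1)^2}\left(\frac{L^{(\min)}+d}{\zeta}\right)^4.$$

(c) $C$ is of neither kind. Then $\Gamma>0$ and

$$N^\star(\zeta)\sim\frac1{\Gamma\zeta^2}.$$

*Proof:* See Appendix I for the lower bounds on $N^\star$ and Appendix II for the upper bounds.

*Remark 1.1:* The monotonicity bound from [2] is $N<4/(\kappa\zeta)^2$, which corresponds to $p=1$ in (2). Under (Q), any root of the tariff may be used instead. A power law has an affine root, which is why its tolerance is of a higher order.

*Remark 1.2:* In case (b), the threshold is reached with two slots and two types of battery, one lossless and one with $\alpha=1-O(\zeta^2)$. In case (c), our extremal games use long horizons, but two slots already allow multiple equilibria with $(4+o(1))/(\Gamma\zeta^2)$ users.

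*Example 1.1:* For $C(x)=(b-x)^{-a}$, with $a>0$ and $b>L^{(\max)}$, the infimum in (2) is attained at $p=a$. Hence $N^\star\sim(b-L^{(\max)})^2/(a\zeta^2)$. The tariffs $x^2+b$ and $e^{x}+b$ belong to case (c) for every $b>0$. Thus an arbitrarily small flat surcharge changes the order of the tolerance.

### B. An Explicit Bound for Power Laws

**Theorem 2:** Let $C$ be as in Theorem 1(b), and suppose that $\varepsilon\triangleq\zeta/(L^{(\min)}+d)\le1/(2a)$. A game satisfying (Q) is determinate if

$$N<\frac{64\,(1-a\varepsilon)^6}{a(a-1)^2\,\varepsilon^4}. \tag{3}$$

*Proof:* See Appendix I-D.

### C. Quotas with Nonlinear Production Costs

Without (Q), the three cases collapse to two.

**Theorem 3:** If $C$ is affine, then $N^\circ(\zeta)=\infty$. Otherwise, $N^\circ(\zeta)\sim4/(\kappa\zeta)^2$.

*Proof:* See Appendices I-C and II-F.

The lower bound here is essentially that of [2]. The new part is that the devices of [1] attain it.

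## IV. Nash Equilibria Analysis

### A. Comparing Two Equilibria

Given two equilibria, we mark the second with a tilde and write $\Delta y=y-\tilde y$. Monotonicity arguments start from the inequality $\sum_h\Delta\lambda_n(h)\Delta l_n(h)\le0$. Storage users satisfy many more inequalities of this kind.

Call $\phi:\mathbb R^2\to\mathbb R$ a *test function* if it is nondecreasing in its first argument and nonincreasing in its second, with $\phi(s,s)=0$ and $\phi(\alpha s,\alpha t)=\alpha\phi(s,t)$ for all $\alpha>0$.

**Lemma 1:** Under (Q), any two equilibria and any test function satisfy

$$\sum_h\phi\big(\lambda_n(h),\tilde\lambda_n(h)\big)\,\Delta l_n(h)\le0\qquad\text{for every }n. \tag{4}$$

For $\phi(s,t)=s-t$, condition (Q) is not needed.

*Proof:* See Appendix I-A.

Lemma 1 is a quantitative relative of the substitutes property of network flows [11]. The idea of testing against nonlinear functions of a difference comes from the theory of accretive operators [12].

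### B. Ring Games

Multiple equilibria will come from users who pass energy around a cycle of slots.

*Definition 2:* A *ring game* has $H\ge2$ slots, indexed modulo $H$. Its active users own one device each and form groups of identical users. It has a *base profile*, in which the members of each group act alike and the aggregate loads $x_h$ are interior to $I$. Near this profile, production costs are affine and each group's strategy set is a box in suitable affine coordinates. Moreover:

(i) Exactly $H$ of all these coordinates, called *arcs*, are interior, and the owner's expense has zero derivative in them. Every other coordinate is *pinned*: it is at an end of its interval, and moving it inward raises the expense at a positive rate.

(ii) Raising arc $j$ by $z$ adds $z$ to the owner's load in slot $j$ and subtracts $\rho_jz$ in slot $j+1$, where $\rho_j>0$. No other load changes.

(iii) Arc $j$ belongs to a group of $M_j$ users, and consecutive arcs belong to different groups.

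The base profile is an equilibrium. Let $P_h=K_hC(x_h)$ be its prices. Let $l_h^+$ and $l_h^-$ be the base loads in slot $h$ of the owners of arcs $h$ and $h-1$, respectively. Define

$$\eta\triangleq\frac{C'}{C},\qquad b_h^\pm\triangleq1+l_h^\pm\frac{C''(x_h)}{C'(x_h)},\qquad\Lambda\triangleq\sum_j\log\rho_j,\qquad\Theta\triangleq\sum_h\log\frac{b_h^+}{b_h^-}.$$

**Lemma 2:** Consider ring games indexed by $\zeta\to0$, with $H$ fixed. Suppose that $x_h\to\bar x_h$, $P_h\to\bar P_h>0$, $\rho_j\to\bar P_j/\bar P_{j+1}$ and $M_j\to\infty$. Put $r_h=\eta(\bar x_h)/\bar P_h$ and

$$T\triangleq\Big(\sum_h\frac1{r_h}\Big)\sum_j\frac{r_j+r_{j+1}}{M_j}.$$

If $\liminf\Lambda(\Theta-\Lambda)/T>1$, then the games are not determinate for all sufficiently small $\zeta$.

*Proof:* See Appendix II-A.

The proof shows that the base equilibrium has index $-1$. Deducing multiplicity from the index is classical [13], and is also done in [3].

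## V. Evaluation of the Bounds

The experiments in [1] use $C(x)=x^2$, $L^{(\min)}=300$ kWh, link capacities of at most $1.5$ kWh, and linear production costs. Condition (Q) therefore holds, and the bounds compare as follows.

| Condition | Property guaranteed | Active users allowed |
|---|---|---|
| [1, Th. 2] | Monotonicity, convergence of the algorithm | $N\le120$ |
| [2, Prop. 1] | Monotonicity, unique loads | $N<160\,000$ |
| Theorem 2 | Unique loads | $N\le4.8\times10^{10}$ |

Multiplicity is thus no practical concern for this tariff with household users. Near the threshold, $N\zeta$ is far larger than $L^{(\max)}$, and in our extremal games the purchases and sales on the demand-side almost cancel.

For large users and sharply curved tariffs, multiplicity occurs early and affects the bills. Take $H=2$, $C(x)=47500+(x-1000)^2$ on $[1030,1070]$, $(K_1,K_2)=(1,2)$ and $L^{(\mathcal P)}=(532,529)$. Two batteries start and end empty, with

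$$e_1=(505,10),\quad\alpha_1=1,\quad c_1=10,\qquad e_2=(0,518),\quad\alpha_2=\tfrac14,\quad c_2=16.$$

Here $\kappa\zeta>1$, but nobody can sell, so the expenses are still convex. Writing $z_n=q_n(1)$, direct evaluation gives:

| $(z_1,z_2)$ | $L(1)=L(2)$ | $(\partial f_1/\partial z_1,\ \partial f_2/\partial z_2)$ | $(f_1,f_2)$ |
|---|---|---|---|
| $(10,0)$ | $1047$ | $(-1299,\ 508.5)$ | $49709\cdot(515,\ 1036)$ |
| $(0,16)$ | $1053$ | $(1101,\ -391.5)$ | $50309\cdot(525,\ 1044)$ |

Both profiles are equilibria, and both users pay more in the second. Hence [1, Prop. 1.1], which asserts that all equilibria give the same expenses, needs an additional hypothesis.

## VI. Conclusions

Under (Q), the number of small users for which a tariff guarantees unique loads is of order $\zeta^{-2}$, of order $\zeta^{-4}$, or unlimited. The shape of the tariff determines both the case and the leading constant. These results concern uniqueness only, and do not show that the algorithm of [1] converges outside the monotone range. The exact constant in Theorem 1(c) for a fixed horizon also remains open.

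## Appendix I: Uniqueness

### A. Proof of Lemma 1

Fix a user, drop the index $n$, and write slots as subscripts. Treat $l_h,s_h,q_h,g_h$ and the total production $G$ as variables. Each is confined to an interval, and they are coupled by

$$l_h+g_h-s_h=e_h,\qquad s_h+\alpha q_{h-1}-q_h=0,\qquad G-\sum_hg_h=0.$$

All constraints are linear, so at each equilibrium these equations have Lagrange multipliers $\pi_h$, $\mu_h$ and $\nu$. With $\mu_{H+1}=0$, the reduced costs of $l_h,s_h,q_h,g_h,G$ are, respectively,

$$\lambda_h-\pi_h,\qquad\pi_h-\mu_h,\qquad\mu_h-\alpha\mu_{h+1},\qquad W'(g_h)+\nu-\pi_h,\qquad-\nu.$$

Write $\langle y\rangle=\phi(y,\tilde y)$, and let $v$ be a variable with reduced cost $y-z$. If $\Delta v>0$, then $v$ is above its lower bound and $\tilde v$ is below its upper bound, so $y\le z$ and $\tilde y\ge\tilde z$. If $\Delta v<0$, both inequalities reverse. In all cases,

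$$\big(\langle y\rangle-\langle z\rangle\big)\Delta v\le0. \tag{5}$$

Apply (5) to $s_h$ and $q_h$. Homogeneity and $\Delta q_0=0$ give

$$\sum_h\langle\pi_h\rangle\Delta s_h\le\sum_h\langle\mu_h\rangle\Delta s_h=\sum_h\big(\langle\mu_h\rangle-\langle\alpha\mu_{h+1}\rangle\big)\Delta q_h\le0.$$

Next, put $w_h=W'(g_h)$. Since $W'$ is nondecreasing, the sign conditions used in (5) for $g_h$ remain true when $W'(\tilde g_h)$ is replaced by $w_h$. Therefore

$$\langle\pi_h\rangle\Delta g_h\ge R_h\Delta g_h,\qquad R_h\triangleq\phi(w_h+\nu,\,w_h+\tilde\nu).$$

The number $R_h=R$ does not depend on $h$ in any of the following cases: $W$ is linear; there is no quota, so that $\nu=\tilde\nu=0$; or $\phi(s,t)=s-t$. Writing the reduced cost of $G$ as $w_1-(w_1+\nu)$, we get $R\,\Delta G\ge0$ from (5). Thus $\sum_h\langle\pi_h\rangle\Delta g_h\ge0$.

Finally, (5) applied to $l_h$ gives

$$\sum_h\langle\lambda_h\rangle\Delta l_h\le\sum_h\langle\pi_h\rangle(\Delta s_h-\Delta g_h)\le0.\qquad\square$$

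### B. Reduction to One Slot

Let $[s]^p\triangleq\operatorname{sgn}(s)|s|^p$. For each $p>0$,

$$\phi_p(s,t)\triangleq\big[\,[s]^{1/p}-[t]^{1/p}\,\big]^p$$

is a test function. Put $u(x,l)=[C(x)+lC'(x)]^{1/p}$ and $u_n(h)=u(L(h),l_n(h))$. Summing (4) over the users gives

$$\sum_hK_hS_h\le0,\qquad S_h\triangleq\sum_n[\Delta u_n(h)]^p\,\Delta l_n(h).$$

If $\Delta L(h)=0$, then $S_h\ge0$, with equality only if every $\Delta l_n(h)$ vanishes. Also, $S_h$ is unchanged when the two equilibria are swapped. **It therefore suffices to prove that $S_h>0$ whenever $\Delta L(h)>0$.** We fix such a slot and drop $h$.

**Lemma 3:** Suppose that $\Delta u_n=D+E_n+B_n\Delta l_n$, where $|E_n|\le E<D$ and $B_n\ge B>0$. Then

$$S\ge D^p\Delta L-\frac{NpE^2}{4B}\max_{|t-D|\le E}t^{p-1}.$$

*Proof:* We have $S=D^p\Delta L+\sum_n([\Delta u_n]^p-D^p)\Delta l_n$. The $n$th term is negative only if $\Delta u_n-D$ and $\Delta l_n$ have opposite signs. In that case,

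$$|\Delta u_n-D|+B_n|\Delta l_n|=|E_n|\le E.$$

Hence $|\Delta u_n-D|\le E$ and $|\Delta u_n-D|\,|\Delta l_n|\le E^2/(4B)$. The mean value theorem gives the claim. $\square$

### C. Lower Bounds in Theorems 1(c) and 3

Fix $p$, write $U=U_p$, and let $\zeta$ be small. Implied constants depend only on $C$, $I$ and $p$. The partial derivatives of $u=U(1+l\eta)^{1/p}$ are

$$u_l=U'(1+l\eta)^{1/p-1}=U'\big(1+O(\zeta)\big),\qquad u_x=u_l\Big(1+l\frac{C''}{C'}\Big)=U'+lU''+O(\zeta^2).$$

Let $V=\max\{U'(L),U'(\tilde L)\}$. Pass from $(\tilde L,\tilde l_n)$ to $(L,l_n)$ one coordinate at a time, changing $l$ at the endpoint where $U'=V$. Lemma 3 then applies with

$$D=\Delta U,\qquad E=\zeta|\Delta U'|+O(\zeta^2)\Delta L,\qquad B=V\big(1-O(\zeta)\big).$$

Since $|U''|\le\kappa_pU'$, we have both

$$|\Delta U'|\le\kappa_p\Delta U\qquad\text{and}\qquad|\Delta U'|\le V|\Delta\log U'|\le\kappa_pV\Delta L.$$

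Moreover, $V$ and $\Delta U/\Delta L$ lie between positive constants. It follows that $E/D=O(\zeta)$ and $E^2\le(\kappa_p^2\zeta^2+O(\zeta^3))\,V\Delta U\Delta L$. Therefore

$$S\ge D^p\Delta L\left(1-N\Big(\frac{p\kappa_p^2}4\zeta^2+O(\zeta^3)\Big)\right).$$

Optimizing over $p$ gives $\liminf\zeta^2N^\star\ge1/\Gamma$.

For $p=1$, all error terms vanish and (Q) is not needed. Every game with $N\kappa^2\zeta^2<4$ is thus determinate. This proves the lower bound in Theorem 3 and, since $\kappa=0$ for affine tariffs, both statements about them. $\square$

### D. Proof of Theorem 2

Absorb the constant factor of $C$ into $K_h$, and take $p=a$. With $t=l/(x+d)\in[-\varepsilon,\varepsilon]$, we have $u=(x+d)(1+at)^{1/a}$ and

$$u_l=(1+at)^{1/a-1}\ge1-a\varepsilon,\qquad u_x=v(t)\triangleq(1+at)^{1/a-1}\big(1+(a-1)t\big).$$

Here $v(0)=1$ and $v'(t)=(a-1)\,t\,(1+at)^{1/a-2}$. Hence

$$1\le u_x\le1+\beta,\qquad\beta\triangleq\frac{(a-1)\varepsilon^2}{2(1-a\varepsilon)^2}.$$

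Lemma 3, with $D=(1+\beta/2)\Delta L$, $E=\beta\Delta L/2$ and $B=1-a\varepsilon$, gives

$$S\ge(\Delta L)^{a+1}\left(1-\frac{Na\beta^2(1+\beta)^{a-1}}{16(1-a\varepsilon)}\right).$$

Since $(a-1)\beta\le2(a\varepsilon)^2\le a\varepsilon$, we have $(1+\beta)^{a-1}\le e^{a\varepsilon}\le(1-a\varepsilon)^{-1}$. Thus (3) implies $S>0$. This also proves the lower bound in Theorem 1(b). $\square$

### E. Exponential Tariffs

After rescaling $K_h$, we have $\lambda_n(h)=K_he^{\kappa L(h)}(1+\kappa l_n(h))>0$. Suppose that two equilibria have different marginal prices. Swapping them if necessary, the largest ratio $r=\max_{n,h}\lambda_n(h)/\tilde\lambda_n(h)$ exceeds one.

At any maximizing pair $(n,h)$, we have $\Delta l_n(h)>0$. Otherwise, every user $m$ would satisfy

$$\frac{1+\kappa l_m(h)}{1+\kappa\tilde l_m(h)}\le\frac{1+\kappa l_n(h)}{1+\kappa\tilde l_n(h)}\le1,$$

which gives $\Delta L(h)\le0$ and then $r\le1$.

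Choose $r'\in(1,r)$ above all the nonmaximal ratios, and write $s^+=\max(s,0)$. The test function $\phi(s,t)=(s^+-r't^+)^+$ is positive at the maximizing pairs and zero at all others. This contradicts (4), so the marginal prices coincide.

Each $\Delta l_n(h)$ then has the sign of $-\Delta L(h)$. These differences sum to $\Delta L(h)$, so they all vanish. This completes the proof of Theorem 1(a). $\square$

## Appendix II: Multiplicity

### A. Proof of Lemma 2

Consider profiles $\mathbf z$ in which the members of each group act alike. Let $\mathcal Z$ be the product of the groups' strategy sets. Let $\mathbf F(\mathbf z)$ collect, for each group, the gradient of one member's expense in that member's own coordinates, and extend $\mathbf F$ continuously to the whole space. By convexity, every zero of

$$\Psi(\mathbf z)=\mathbf z-\Pi_{\mathcal Z}\big(\mathbf z-\mathbf F(\mathbf z)\big)$$

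is a Nash equilibrium, where $\Pi_{\mathcal Z}$ is the Euclidean projection. As $\mathcal Z$ is bounded, $\Psi$ has Brouwer degree one on a large ball.

Near the base profile, a pinned component of $\Psi$ is that coordinate minus its bound, while the component of arc $j$ is $F_j$. Suppose that the Jacobian of $(F_j)$ with respect to the arcs has negative determinant. The base profile is then an isolated zero of index $-1$, so another zero exists. Its loads are different, because the loads of a user with one device determine that user's strategy.

It remains to compute the determinant. Up to a constant, $F_j$ is the owner's marginal price in slot $j$, minus $\rho_j$ times that in slot $j+1$. Put $A_h=K_hC'(x_h)$ and use the variables $t_j=M_jz_j$, which does not change the sign of the determinant. The Jacobian is

$$\mathbf J=\mathbf B^{\mathrm T}\operatorname{Diag}(A_h)\,\mathbf G+\operatorname{Diag}\Big(\frac{A_j+\rho_j^2A_{j+1}}{M_j}\Big),$$

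where $(\mathbf G\mathbf t)_h=t_h-\rho_{h-1}t_{h-1}$ and $(\mathbf B\mathbf t)_h=b_h^+t_h-\rho_{h-1}b_h^-t_{h-1}$. These cyclic matrices satisfy

$$\det\mathbf G=1-e^\Lambda,\qquad\det\mathbf B=(1-e^{\Lambda-\Theta})\prod_hb_h^+,$$

and both $\Lambda$ and $\Theta$ tend to zero.

The first summand of $\mathbf J$ tends to $\operatorname{Diag}(\bar P_j)\,\mathcal L\operatorname{Diag}(\bar P_j)$, where $\mathcal L$ is the Laplacian of a cycle with edge weights $r_h$. By the matrix-tree theorem, every principal minor of $\mathcal L$ of order $H-1$ equals $(\prod_hr_h)\sum_h1/r_h$. Also, $A_h\to\bar P_h^2r_h$, and the $j$th entry of the second summand is asymptotic to $\bar P_j^2(r_j+r_{j+1})/M_j$.

Expand $\det\mathbf J$ in these diagonal entries. Products of two or more of them are $o(T)$, so

$$\frac{\det\mathbf J}{\prod_hA_h}=-\big(1+o(1)\big)\Lambda(\Theta-\Lambda)+\big(1+o(1)\big)T.$$

This is negative for small $\zeta$. $\square$

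### B. Building Ring Games

Throughout, $\zeta'<\zeta$ satisfies $\zeta'\sim\zeta$, and $\chi>1$ is an arbitrary constant. We may prescribe the users' base loads, the aggregates $x_h$ and the prices $P_h$ freely, by choosing $e_n$, $L^{(\mathcal P)}$ and $K_h$.

A *small battery* has $q(0)=q(H)=0$, capacity and charging limit $c$, and link capacities $\zeta$. Its base loads lie in $[-\zeta',\zeta']$. Its coordinates are $q(1),\dots,q(H-1)\in[0,c]$, and the derivative of the expense in $q(h)$ is

$$\lambda(h)-\alpha\lambda(h+1). \tag{6}$$

We give $q(h)$ the base value $0$, $c/2$ or $c$ according as (6) is positive, zero or negative. The coordinate is then pinned unless (6) vanishes. We choose $c$ last, so small that the link constraints never bind and all feasible aggregate loads lie in $I$.

If all arcs belong to batteries, then $\rho_j$ is the ratio of the owner's marginal prices in slots $j$ and $j+1$. The prices $P_h$ cancel around the ring, which leaves

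$$\Lambda=\sum_h\log\frac{1+\eta(x_h)l_h^+}{1+\eta(x_h)l_h^-}. \tag{7}$$

A *two-slot ring* consists of two groups of $M$ small batteries, with base loads $(l_1^+,l_2^-)$ and $(l_1^-,l_2^+)$. Each group is given the leakage rate $\lambda(1)/\lambda(2)$, which is admissible if it is at most one. Both coordinates are then arcs, the second after multiplication by $-\alpha$. If $r_1=r_2$, then $T=8/M$.

### C. Upper Bound in Theorem 1(b)

Take a two-slot ring with $x_1=x_2=x\triangleq L^{(\min)}+\zeta$. Put $\omega=\zeta'/(x+d)$ and

$$l_1^+=\zeta',\qquad l_2^+=-\zeta',\qquad l_1^-=0,\qquad l_2^-=-\tfrac{3a-1}2\,\omega\zeta'.$$

Set $P_2=1$, and choose $P_1$ so that the larger leakage rate equals one. Then $P_1\to1$ and $r_1=r_2$.

The quantities $\Lambda$ and $\Theta$ are the values at $k=a$ and $k=a-1$, respectively, of

$$\log\frac{1-k^2\omega^2}{1-\frac{3a-1}2k\omega^2}=k\Big(\frac{3a-1}2-k\Big)\omega^2+O(\omega^4).$$

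Hence $\Lambda\sim a(a-1)\omega^2/2$ and $\Theta-\Lambda\sim(a-1)\omega^2/2$. Lemma 2 applies with

$$M=\left\lceil\frac{32\chi}{a(a-1)^2\omega^4}\right\rceil.$$

There are $2M$ users, and letting $\chi\downarrow1$ gives the bound. The two leakage rates are $1$ and $e^{-\Lambda}$, as stated in Remark 1.2. $\square$

### D. A Dual Formula for $\Gamma$

Put $\xi=\eta-C''/C'$, and let $\mathcal K\subset\mathbb R^2$ be the convex hull of the points $\pm(\eta(x),\xi(x))$, $x\in I$.

**Lemma 4:** We have $\Gamma=\max_{(X,Y)\in\mathcal K}(-XY)$. Moreover, $\Gamma>0$ in case (c) of Theorem 1.

*Proof:* Since $U_p''/U_p'=\eta/p-\xi$,

$$\frac{p\kappa_p^2}4=\max_{\mathcal K}\frac{(X-pY)^2}{4p}\ge\max_{\mathcal K}(-XY).$$

Conversely, let $\gamma>\max_{\mathcal K}(-XY)\ge0$. The closed convex set $\{X>0,\ -XY\ge\gamma\}$ is disjoint from the compact set $\mathcal K$. Some linear functional therefore has an infimum on this set that exceeds its maximum on $\mathcal K$. That infimum is positive, which forces the functional to be a positive multiple of $X-pY$ for some $p>0$.

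The infimum of $X-pY$ on this set is $2\sqrt{p\gamma}$. By the symmetry of $\mathcal K$, we get $|X-pY|<2\sqrt{p\gamma}$ on $\mathcal K$. Hence $\Gamma<\gamma$, which proves the formula.

Now suppose that $\Gamma=0$. Then $XY\ge0$ on $\mathcal K$, so $\mathcal K$ contains no neighborhood of the origin. Being convex and symmetric, it lies on a line. Thus $\xi=\sigma\eta$ for a constant $\sigma\ge0$, and $\sigma\le1$ because $C''\ge0$. Since $(1/\eta)'=\xi/\eta=\sigma$, the tariff is exponential if $\sigma=0$, and proportional to some $(x+d)^{1/\sigma}$ otherwise. These are cases (a) and (b). $\square$

### E. Upper Bound in Theorem 1(c)

As $\Gamma>0$, a maximizer $(X,Y)$ in Lemma 4 lies on the boundary of $\mathcal K$. Carathéodory's theorem on a supporting line gives

$$(X,Y)=\sum_{i=1}^2\tau_i\sigma_i\big(\eta(y_i),\xi(y_i)\big),$$

with $y_i\in I$, signs $\sigma_i=\pm1$, and weights $\tau_i\ge0$ summing to one. Label the points so that $\eta(y_1)\le\eta(y_2)$.

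*Slots and prices.* Fix a large $H$, and an integer $1\le m<H$ with $|m-\tau_1H|\le1$. Block 1 consists of slots $1,\dots,m$, and block 2 of the others. In block $i$, all $x_h$ equal one interior point of $I$ that tends to $y_i$. For $h$ in this block, put $\sigma(h)=\sigma_i$ and $w_h=\sigma_i\eta(x_h)\zeta'$. Set

$$P_1=\eta(y_1),\qquad P_{m+1}=\Big(1+\frac1H\Big)\eta(y_2),\qquad P_{h+1}=P_h\frac{1+w_h}{1-w_h}\quad(h\ne m,H).$$

The limit prices are constant on each block, and $\theta\triangleq\bar P_1/\bar P_H<1$. Each $r_h$ equals $1$ or $H/(H+1)$.

*Arcs inside the blocks.* Take two groups of $M$ lossless small batteries, called odd and even. In slot $h$, the group with the parity of $h$ has base load $\sigma(h)\zeta'$, and the other group has the opposite load. For $h\ne m$, expression (6) vanishes for the former group and equals $-4w_hP_h/(1-w_h)\ne0$ for the latter. For $h=m$, it tends to $\bar P_1-\bar P_H\ne0$ for both. These groups therefore supply exactly the arcs $j\ne m,H$.

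*Arc $m$.* Take $\lceil M/\sqrt H\rceil$ small batteries with zero base loads and $\alpha=P_m/P_{m+1}\to\theta$. Expression (6) vanishes at $h=m$, and tends to $(1-\theta)\bar P_h>0$ elsewhere.

*Arc $H$.* Take $\lceil M/\sqrt H\rceil$ users whose link capacities are a small $\delta>0$, chosen last together with $c$. Their batteries have unit capacity and charging limit, the constraint $q(H)=q(0)$, base charge $q\equiv1/2$, and $\alpha^{H-1}=P_1/P_H$. For small $\delta$, the battery inequalities never bind.

Use the coordinates $l(1),\dots,l(H-1)\in[-\delta,\delta]$, from which the terminal constraint determines $l(H)$. Choose the base loads $l(1)=l(H)=0$, so that the bound on $l(H)$ is locally slack. The derivative of the expense in $l(h)$ is $\lambda(h)-\alpha^{H-h}\lambda(H)$. It vanishes at $h=1$, which gives arc $H$ after rescaling. For $1<h<H$, it tends to

$$\bar P_h-\theta^{(H-h)/(H-1)}\bar P_H.$$

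This is nonzero because $\bar P_h/\bar P_H\in\{\theta,1\}$. We pin each of these coordinates at the appropriate end of $[-\delta,\delta]$.

*Counting the users.* We have built a ring game with $l_h^\pm=\pm\sigma(h)\zeta'$, except for four of these loads, which are zero. By (7) and the definition of $\Theta$,

$$(\Lambda,\ \Lambda-\Theta)=\sum_h\big(\eta(x_h),\xi(x_h)\big)(l_h^+-l_h^-)+O(\zeta^2).$$

As $\zeta\to0$, the vector $(\Lambda,\Lambda-\Theta)/(2H\zeta)$ therefore tends to $(X,Y)+O(1/H)$. Also,

$$T\le\frac{2(H+1)(H+2\sqrt H)}{M}.$$

With $M=\lceil\chi/(2\Gamma\zeta^2)\rceil$, we obtain

$$\liminf_{\zeta\to0}\frac{\Lambda(\Theta-\Lambda)}T\ge\chi\big(1-O(H^{-1/2})\big),$$

which exceeds one for large $H$. The game has $2M+2\lceil M/\sqrt H\rceil$ users, so Lemma 2 gives

$$\limsup_{\zeta\to0}\zeta^2N^\star(\zeta)\le\frac{\chi\,(1+H^{-1/2})}{\Gamma}.$$

Letting $H\to\infty$ and then $\chi\downarrow1$ completes the proof of Theorem 1. $\square$

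For the last claim of Remark 1.2, use a two-slot ring with $x_i\to y_i$, $l_i^\pm=\pm\tau_i\sigma_i\zeta'$, $P_1=(1-\sqrt\zeta)\eta(y_1)$ and $P_2=\eta(y_2)$. Both leakage rates are below one for small $\zeta$. Here $T=8/M$ and $\Lambda(\Theta-\Lambda)\sim4\Gamma\zeta^2$, so $2M\sim4\chi/(\Gamma\zeta^2)$ users suffice.

### F. Upper Bound in Theorem 3

Let $\kappa>0$ and $H=2$. Let $x_1=x_2$ be an interior point of $I$ tending to a maximizer of $C''/C'$. Take $l_h^\pm=\mp\zeta'$, so that $\Theta\sim-4\kappa\zeta$.

Arc 1 belongs to $M$ small batteries with $\alpha=e^{\Theta/2}<1$. Set $P_2=1$, and choose $P_1$ so that (6) vanishes for them. Then $P_1\to1$.

Arc 2 belongs to $M$ users with generators only, having $g^{(\max)}=4c$ and the quota $g(1)+g(2)=4c$. Their coordinate is $g(1)$, and $\rho_2=1$. Their base production is $3c$ in a slot where their marginal price is largest, and $c$ in the other slot. This ordering lets us choose a smooth convex $W$, with $W(0)=0$, whose derivative equals their base marginal price $\lambda(h)$ near $g(h)$ for $h=1,2$. The derivative of their expense in $g(1)$ then vanishes.

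This is a ring game with $\Lambda=\Theta/2$, so $\Lambda(\Theta-\Lambda)\sim4\kappa^2\zeta^2$, while $T=8/M$. Lemma 2 applies with $2M\sim4\chi/(\kappa\zeta)^2$ users. Letting $\chi\downarrow1$ completes the proof. $\square$
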